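# Recovering Estimators from Influence Functionals without Assuming Regularity

Claude

*Autonomous unpublished manuscript*

## Abstract

An earlier study of semi-supervised learning listed the influence functions of regular, asymptotically linear estimators at one distribution. It left open whether an estimator can be recovered when an influence function is prescribed at every distribution. We treat this question without assuming regularity.

In any dominated model, an estimator that is asymptotically linear everywhere is regular on each of countably many closed submodels covering the model. In smooth finite-dimensional models we solve the recovery problem completely. An influence functional has an estimator if and only if it is of Baire class one and is the derivative of the parameter on each member of a countable closed cover. The estimator selects a submodel and solves one linear estimating equation.

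We then sharpen Le Cam's theorem that superefficiency is confined to a null set, for estimators with limit laws along the full sequence of sample sizes.

- For a Hellinger-differentiable parameter in any dominated model, the covariance bound can be beaten in $q$ directions only on countably many Lipschitz surfaces of codimension $q$.
- For a $C^1$ parameter in a smooth $k$-dimensional model, the convolution theorem fails on a set of Hausdorff dimension at most $k-1$.
- For the parameter of a smooth one-dimensional model, the variance functions of everywhere asymptotically normal, possibly randomized estimators are exactly the nonnegative Baire class one functions that fall below the bound on a scattered set.

All results include the supervised case.

## 1 Semi-Supervised Learning

We observe two independent i.i.d. samples,
$$Z_i=(X_i,Y_i)\sim P\quad(i\le n),\qquad X_j'\sim P_X\quad(j\le n'),$$
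where $n'=n'(n)$ and $n/n'\to r\in(0,\infty)$. Supervised learning is the case $n'=0$, in which we put $1/r=0$ and delete all terms belonging to the second sample.

The sample spaces are standard Borel. The true $P$ lies in an arbitrary set $\mathcal P$ of distributions dominated by a probability measure $\nu$. The parameter is an arbitrary map $\alpha:\mathcal P\to\mathbb R^d$. The leading example is the root of $E_P[u(X,Y;\alpha)]=0$, where $u$ is an estimating function of a possibly wrong model $p(y|x;\alpha)$.

An estimator is a sequence $\hat\alpha_n$ defined for every $n$. Assumptions on its limit always refer to the full sequence. Randomization is allowed, but only the construction in Theorem 13 uses it.

## 2 Notations

Let $p$ and $p_X$ be the densities of $P$ and $P_X$ with respect to $\nu$ and $\nu_X$. We write $P^{(n)}$ for the law of the data, $Pv$ for $E_P[v]$, and $\|\cdot\|_P$ for the $L^2(P)$ norm. We embed the model in the separable Hilbert space $\mathcal H=L^2(\nu)\oplus L^2(\nu_X)$:
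$$S(P):=2\big(\sqrt p,\ r^{-1/2}\sqrt{p_X}\big),\qquad \rho(P,Q):=\|S(P)-S(Q)\|.$$

An *influence functional* assigns to each $P$ two mean-zero, square-integrable functions $\phi_{1,P}(x,y)$ and $\phi_{2,P}(x)$. Define
$$W(P):=\big(\phi_{1,P}\sqrt p,\ \phi_{2,P}\sqrt{p_X}\big),\qquad 
\Lambda_n(P):=\frac1{\sqrt n}\sum_{i=1}^n\phi_{1,P}(Z_i)+\frac1{\sqrt{n'}}\sum_{j=1}^{n'}\phi_{2,P}(X_j').$$
We identify the influence functional with $W$. The variance of $\Lambda_n(P)$ is $\|W(P)\|^2$.

Suppose that $v_1(x,y)$ and $v_2(x)$ are bounded by $l$, and let $\rho=\rho(P,Q)$. The identity $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$ gives
$$\big|(Q-P)(v_1+r^{-1/2}v_2)-\langle W(P),S(Q)-S(P)\rangle\big|\le\big(\|v_1-\phi_{1,P}\|_P+\|v_2-\phi_{2,P}\|_P\big)\rho+C_r\,l\rho^2.\tag{1}$$

*Closed* means closed in $(\mathcal P,\rho)$. The *weak topology* of $\mathcal P$ is generated by the maps $P\mapsto P^m(A)$, with $m\ge1$ and $A$ measurable. Weakly closed sets are closed. A map on $\mathcal P$ is of *first class* if it is a pointwise limit of $\rho$-Lipschitz maps.

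A *smooth model* is a family $\{P_t:t\in\Theta\}$, with $\Theta\subset\mathbb R^k$ open, for which $t\mapsto S(P_t)$ is a $C^1$ embedding. Its information matrix is $I(t)=\dot S(t)^*\dot S(t)$. In a smooth model, first class is the usual Baire class one, because continuous maps can be approximated by Lipschitz maps on a compact exhaustion.

We use two standard facts on smooth models (Bickel et al., 1993, Sections 2.1 and 2.5).

- A $\sqrt n$-consistent estimator of $t$ can be computed from the labeled data.
- If $t_j\to t$, $h_j\to h$ and $n_j\to\infty$, then under $P_{t_j}^{(n_j)}$,
$$\log\frac{dP^{(n_j)}_{t_j+h_j/\sqrt{n_j}}}{dP^{(n_j)}_{t_j}}=h^T\zeta_j-\tfrac12h^TI(t)h+o_p(1),\qquad \zeta_j\Rightarrow N(0,I(t)),\tag{2}$$
where $\zeta_j$ does not depend on $(h_j)$.

Finally, $\pi$ is the Prokhorov metric, and LDGP stands for local data generating process.

## 3 Background

Kawakita and Takeuchi (2014) improved supervised estimators by weighting the labeled data with an estimated density ratio. The subsequent note from which we start, called the source paper below, studied the converse direction. It showed that a regular, asymptotically linear estimator of the root of $E_P[u]=0$ must satisfy
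$$\phi_1+\phi_2/\sqrt r=J^{-1}u,\qquad J=-E_P[\partial u/\partial\alpha^T].\tag{3}$$
It also found the most efficient such pair and built estimating equations from a given pair. These equations depend on the distribution at which the pair is given. Its conclusion asks for a construction that starts from an influence functional.

Regularity is a real restriction here. A method that tests a link between $p(x)$ and $p(y|x)$, and exploits the link when it is accepted, can be asymptotically linear everywhere and still violate (3). Later efficiency theory for semi-supervised learning concerns regular estimators or local minimax risk (Kim et al., 2024; Xu, Witten and Shojaie, 2025), so it does not describe the pointwise behavior of such methods. We therefore ask:

- Which influence functionals belong to some estimator, and how is it constructed?
- On which sets of distributions can (3), or the efficiency bound, fail?

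On the first question, Klaassen (1987) showed that locally asymptotically linear estimation is equivalent to suitable estimation of the influence function. Van der Vaart (1991) derived differentiability of the parameter from regular estimability. Both assume local uniformity, whereas we assume only pointwise convergence.

On the second question, Le Cam (1953) and Bahadur (1964) proved that superefficiency occurs on a Lebesgue null set. The convolution theorem likewise holds almost everywhere (van der Vaart, 1998, Theorem 8.9). Putter and van Zwet (1996) and Pfanzagl (2000) used Baire category to obtain local uniformity from pointwise convergence. The closest result is that of Vovk (2009), who proved that superefficiency points are countable in regular one-dimensional models. We use his idea of matching the sample size to the distance between two exceptional points. To our knowledge, the codimension bounds and the exact description in Section 5 are new.

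### 3.1 Problem formulation

Until Section 5 we take $d=1$. Vector parameters are handled by intersecting the covers obtained for their coordinates.

**Definition 1 (attainability).** An estimator *attains* $W$ on $F\subset\mathcal P$ if
$$\sqrt n\big(\hat\alpha_n-\alpha(P)\big)=\Lambda_n(P)+o_P(1)\qquad\text{for every }P\in F.$$
We call $W$ *attainable* if some estimator attains it on $\mathcal P$.

**Definition 2 (local data generating process).** An LDGP at $P$ is a sequence $(n_j,P_j)$ such that $n_j\to\infty$, $n_j\rho(P_j,P)^2$ is bounded, and $P_j^{(n_j)}$ is contiguous to $P^{(n_j)}$. An estimator is *regular on $F$* if, for each $P\in F$, the law of $\sqrt{n_j}(\hat\alpha_{n_j}-\alpha(P_j))$ under $P_j$ has one and the same limit along all LDGPs at $P$ with $P_j\in F$.

The usual Hellinger-differentiable paths give LDGPs. The definition requires no smoothness of $F$.

### 3.2 Class of attainable influence functionals

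We prepare two lemmas that hold in every model.

**Lemma 3.** *Let $(n_j,P_j)$ be an LDGP at $P$. Then $(Mn_j,P_j)$ is an LDGP for every positive integer $M$. Moreover, under $P_j$,*
$$\Lambda_{n_j}(P)-\sqrt{n_j}\,\langle W(P),S(P_j)-S(P)\rangle\Rightarrow N(0,\|W(P)\|^2).$$

*Proof.* Contiguity is preserved by marginalization and by products with a fixed number of factors. For some fixed integer $M'$, the data at size $Mn_j$ are distributed as a function of $M'n_j$ labeled observations. This proves the first claim.

Write $n=n_j$. Let $v_1,v_2$ be $\phi_{1,P},\phi_{2,P}$ clipped to $[-n^{1/4},n^{1/4}]$, and put
$$\bar v=\frac1n\sum_iv_1(Z_i)+\frac1{\sqrt r\,n'}\sum_{i}v_2(X_i').$$
The difference $\Lambda_n(P)-\sqrt n(\bar v-E_P\bar v)$ tends to zero in mean square under $P$. By contiguity, it tends to zero in probability under $P_j$.

Since $n^{1/4}\rho(P_j,P)\to0$, we have $v_1\sqrt{p_j}\to\phi_{1,P}\sqrt p$ in $L^2(\nu)$, and similarly for $v_2$. Lindeberg's theorem gives $\sqrt n(\bar v-E_{P_j}\bar v)\Rightarrow N(0,\|W(P)\|^2)$ under $P_j$. Finally, (1) gives
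$$\sqrt n\,(E_{P_j}\bar v-E_P\bar v)=\sqrt n\,\langle W(P),S(P_j)-S(P)\rangle+o(1).\qquad\square$$

**Lemma 4.** *If $\sqrt n(\hat\alpha_n-\alpha(P))\Rightarrow N(0,\sigma^2(P))$ for all $P$, then $\sigma^2$ is of first class. If $\hat\alpha_n$ attains $W$ on $\mathcal P$, then $W$ is of first class.*

*Proof.* Let a star denote evaluation on an independent copy of the data. Put
$$R_n=\exp\{\mathrm i\sqrt n(\hat\alpha_n-\hat\alpha_n^*)\},\qquad c_n(P)=\max\{E_PR_n,\ 1/n\}.$$
The expectation is real, and $c_n(P)\to e^{-\sigma^2(P)}$. Since $R_n$ is bounded and does not involve $P$, the map $c_n$ is Lipschitz in total variation, hence in $\rho$. The maps $-\log c_n$ prove the first claim.

For a function $R$ of both data sets, define
$$g_1[R](z)=\frac1{\sqrt n}\sum_{i=1}^n\big(E_P[R\mid Z_i=z]-E_PR\big),$$
where conditioning means integrating out the other variables. Define $g_2[R]$ in the same way from the unlabeled sample. The centered conditional expectations given different observations are orthogonal. Thus the Cauchy–Schwarz and Bessel inequalities give $\|g_a[R]\|_P^2\le E_P|R|^2$ for $a=1,2$.

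Let $R_n^0=\exp\{\mathrm i(\Lambda_n-\Lambda_n^*)\}$. Then $E_P|R_n-R_n^0|^2\to0$. By independence and dominated convergence,
$$g_1[R_n^0]=\sqrt n\big(e^{\mathrm i\phi_1/\sqrt n}-Pe^{\mathrm i\phi_1/\sqrt n}\big)\big(e^{-\sigma^2}+o(1)\big)\to \mathrm i e^{-\sigma^2}\phi_1\quad\text{in }L^2(P).$$
The same holds for $g_2$. Consequently,
$$c_n(P)^{-1}\big(\operatorname{Im}g_1[R_n]\sqrt p,\ \operatorname{Im}g_2[R_n]\sqrt{p_X}\big)\to W(P).$$
For fixed $n$, the maps $P\mapsto g_a[R_n]$ are bounded and Lipschitz in the supremum norm. Hence the left side is Lipschitz in $P$. $\square$

### 3.3 Decomposition of the model

Given an estimator, define for $K=1,2,\dots$
$$F_K=\Big\{P\in\mathcal P:\ P^{(n)}\big(\sqrt n|\hat\alpha_n-\alpha(P)|\le K\big)\ge\tfrac34\ \text{ for all }n\ge K\Big\}.\tag{4}$$

**Lemma 5.** *If $\hat\alpha_n$ is $\sqrt n$-consistent at every $P$, the sets $F_K$ cover $\mathcal P$ and are weakly closed.*

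*Proof.* They cover $\mathcal P$ by tightness. Let a net $P_\iota\in F_K$ converge weakly to $P\in\mathcal P$. Choose $C$ with $P^{(K)}(|\hat\alpha_K|\le C)>1/2$. Eventually $P_\iota$ satisfies the same inequality, and then $|\alpha(P_\iota)|\le C+\sqrt K$.

Pass to a subnet with $\alpha(P_\iota)\to a$. For $n\ge K$ and $\epsilon>0$, weak convergence gives
$$P^{(n)}\big(\sqrt n|\hat\alpha_n-a|\le K+\epsilon\big)\ge\tfrac34.$$
Consistency at $P$ forces $a=\alpha(P)$. Letting $\epsilon\downarrow0$ shows that $P\in F_K$. $\square$

No continuity of $\alpha$ was needed. Estimators of Hodges type are known to have unbounded local risk (see Leeb and Pötscher, 2008). The next proof shows that this is unavoidable for irregular, asymptotically linear estimators. Its converse part uses the testing method of Le Cam and Schwartz (1960) and Dembo and Peres (1994).

**Theorem 6 (decomposition theorem).** *Let $\mathcal P$ be any dominated model and $\alpha$ any parameter.*

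*(a) An estimator that attains $W$ on $\mathcal P$ is regular on each set $F_K$ of (4). Along every LDGP in $F_K$ at $P\in F_K$,*
$$b_j:=\sqrt{n_j}\,\big\{\alpha(P_j)-\alpha(P)-\langle W(P),S(P_j)-S(P)\rangle\big\}\to0.\tag{5}$$

*(b) $W$ is attainable if and only if $\mathcal P$ is a countable union of weakly closed submodels, on each of which some regular estimator attains $W$.*

*Proof.* (a) Fix $M$ and put $\sigma=\|W(P)\|$. By Lemma 3 and contiguity, under $P_j$,
$$\sqrt{Mn_j}\,\big(\hat\alpha_{Mn_j}-\alpha(P_j)\big)=G_j-\sqrt M\,b_j,\qquad G_j\Rightarrow N(0,\sigma^2).$$
For large $j$, the left side lies in $[-K,K]$ with probability at least $3/4$, and $|G_j|\le\sigma+1$ with probability above $1/2$. These events intersect, so
$$\limsup_j|b_j|\le(K+\sigma+1)/\sqrt M.$$
Letting $M\to\infty$ proves (5). The case $M=1$ then gives regularity.

(b) Necessity follows from (a) and Lemma 5. For sufficiency, let $\hat\alpha^K$ attain $W$ on the $K$-th set $E_K$ of a weakly closed cover.

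Since $(\mathcal P,\rho)$ is separable, each $\mathcal P\setminus E_K$ is a countable union of basic weakly open sets. List as $f_1,f_2,\dots$ all the maps $P\mapsto P^m(A)$ occurring in these sets. Put $f=(f_i)$ and give $[0,1]^{\mathbb N}$ the metric $\sum_i2^{-i}|a_i-a_i'|$. If $P\notin E_K$, then $f(P)$ has positive distance from $f(E_K)$.

Estimate each $f_i(P)$ by a frequency over disjoint blocks of labeled data, using zero until a block is available. The resulting $\hat f_n$ has expected distance at most $\epsilon_n$ from $f(P)$, where $0<\epsilon_n\to0$ does not depend on $P$.

Let $\hat K$ be the least $K$ with $\operatorname{dist}(\hat f_n,f(E_K))\le\sqrt{\epsilon_n}$, or $1$ if there is none. With probability tending to one, $\hat K$ is the least $K$ with $P\in E_K$. Hence $\hat\alpha^{\hat K}_n$ attains $W$ on $\mathcal P$. $\square$

If $(\mathcal P,\rho)$ is complete, or is a smooth model, Baire's theorem shows that the interiors of the $F_K$ have dense union. Regularity in the whole model is then automatic at every point of a dense open set.

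## 4 Construction of Estimating Equations

We now turn the decomposition into a criterion involving only $\alpha$ and $W$.

**Assumption 1.**

1. There is a $\mathcal P$-valued estimator $\tilde P_n$, computed from the labeled data, with $\rho(\tilde P_n,P)=O_P(n^{-1/2})$ for each $P$.
2. If $n_j\to\infty$ and $n_j\rho(P_j,P)^2$ is bounded, with $P,P_j\in\mathcal P$, then $(n_j,P_j)$ is an LDGP at $P$.

Every smooth model satisfies this assumption, by the two facts in Section 2. The assumption concerns the family of true distributions. The working model $p(y|x;\alpha)$ may still be wrong.

**Theorem 7 (recovery theorem).** *Under Assumption 1, an influence functional $W$ for an arbitrary parameter $\alpha$ is attainable if and only if both of the following hold.*

*(i) $W$ is of first class.*

*(ii) $\mathcal P$ is a countable union of closed sets $E_K$ such that, for every $K$ and $P\in E_K$,*
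$$\alpha(Q)-\alpha(P)=\langle W(P),S(Q)-S(P)\rangle+o(\rho(P,Q))\qquad(Q\to P,\ Q\in E_K).\tag{6}$$

*In that case the solution of (7) below attains $W$.*

*Proof.* Suppose that $W$ is attainable. Lemma 4 gives (i). For (ii), take $E_K=F_K$. Given $Q_j\to P$ in $F_K$ with $Q_j\ne P$, set $n_j=\lceil\rho(Q_j,P)^{-2}\rceil$. This is an LDGP by Assumption 1, and (5) yields (6).

Conversely, assume (i) and (ii), with all $E_K$ nonempty. By rounding to a countable dense subset within distance $1/n$, we may assume that $\tilde P_n$ takes countably many values. This makes all choices below measurable. Fix the true $P$.

*Step 1: select a submodel.* Let $\hat K$ be the least $K$ with $\rho(\tilde P_n,E_K)\le n^{-1/4}$, or $1$ if there is none. Choose $\hat P\in E_{\hat K}$ with
$$\rho(\tilde P_n,\hat P)\le\rho(\tilde P_n,E_{\hat K})+1/n.$$
The sets are closed, so with probability tending to one $\hat K$ is the least $K$ with $P\in E_K$. On this event, $P$ and $\hat P$ lie in the same fixed set, and $\rho(\hat P,P)\le2\rho(\tilde P_n,P)+1/n$.

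*Step 2: estimate the influence function.* We cannot use $W(\hat P)$, since $W$ may be discontinuous. Instead, take maps $W_l\to W$ with Lipschitz constants $C_l$. Put $m=\lfloor\sqrt n\rfloor$, and let $\check P=\tilde P_m$ use the first $m$ labeled observations. Let $l=l_n\to\infty$ so slowly that $(C_l+l)/\sqrt m\to0$. Then
$$(\hat w_1,\hat w_2):=W_l(\check P)\to W(P)\quad\text{in probability}.$$

Write $[a]_b$ for $a$ clipped to $[-b,b]$. Define
$$\hat v_1=\big[\hat w_1/\sqrt{\check p}\,\big]_l,\qquad \hat v_2=\big[\hat w_2/\sqrt{\check p_X}\,\big]_l,$$
with value zero where the denominator vanishes. We have $\hat v_1\sqrt{\check p}=[\hat w_1]_{l\sqrt{\check p}}$, and clipping is 1-Lipschitz in each argument. Therefore
$$\|\hat v_1-\phi_{1,P}\|_P\le\|\hat w_1-\phi_{1,P}\sqrt p\|+2l\|\sqrt{\check p}-\sqrt p\|+\|[\phi_{1,P}]_l-\phi_{1,P}\|_P=o_P(1).$$
The same holds for $\hat v_2$.

*Step 3: solve the estimating equation.* Let $\hat\alpha_n$ be the root in $a$ of
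$$\alpha(\hat P)-a+\frac1{n-m}\sum_{i>m}\big\{\hat v_1(Z_i)-\hat P\hat v_1\big\}+\frac1{\sqrt r\,n'}\sum_{j=1}^{n'}\big\{\hat v_2(X_j')-\hat P\hat v_2\big\}=0.\tag{7}$$
Center the two averages at $P$ instead of $\hat P$. By Chebyshev's inequality, conditionally on the first $m$ observations, their sum is then $n^{-1/2}\Lambda_n(P)+o_P(n^{-1/2})$. The remaining part of $\hat\alpha_n-\alpha(P)$ is
$$\alpha(\hat P)-\alpha(P)-(\hat P-P)(\hat v_1+r^{-1/2}\hat v_2).$$
It is $o_P(n^{-1/2})$ by (1), (6), Steps 1 and 2, and $l=o(\sqrt n)$. $\square$

Thus, under Assumption 1, every everywhere asymptotically linear estimator agrees at every $P$, up to $o_P(n^{-1/2})$, with submodel selection followed by a one-step correction.

In a smooth model with joint score $s_t$, condition (6) reads
$$\alpha(t')-\alpha(t)=E_t\big[(\phi_{1,t}+\phi_{2,t}/\sqrt r)\,s_t\big]^T(t'-t)+o(|t'-t|)\qquad(t,t'\in E_K).$$
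The combination of a relative derivative with Baire class one also appears in the extension theorem for differentiable functions of Aversa, Laczkovich and Preiss (1985).

**Example 1: the class of the source paper.** Suppose that the model is smooth and $\nabla\alpha(t)=E_t[J^{-1}u\,s_t]$. A functional obeying (3) satisfies (ii) with a single set. It is therefore attainable exactly when it is of Baire class one.

**Example 2: a link between $p(x)$ and $p(y|x)$.** Let $\alpha$ be $C^1$ on a smooth model, and let $E_0$ be a closed $C^1$ submanifold. On $E_0$, prescribe the efficient influence function of $E_0$. Elsewhere, prescribe that of the whole model. This functional is continuous on $E_0$ and on its complement, so it is of Baire class one. The sets $E_0$ and $\{\rho(\cdot,E_0)\ge1/K\}$ show that it is attainable.

**Example 3: a parameter with no attainable functional.** In the supervised model $N(t,1)$, let $\alpha(t)=\sum_i2^{-i}|t-q_i|$, where $(q_i)$ lists the rationals in $[0,1]$. This parameter is Lipschitz and is differentiable off a countable set. By Baire's theorem, some member of any countable closed cover contains a subinterval of $[0,1]$, and (6) fails there. No estimator of $\alpha$ is asymptotically linear everywhere.

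## 5 Superefficient Estimators and Their Exceptional Sets

We return to $\alpha\in\mathbb R^d$. Neither Assumption 1 nor asymptotic linearity is imposed unless stated.

For each $P$, let $\mathcal T(P)\subset\mathcal H$ be the closure of a linear space of derivatives of paths in $S(\mathcal P)$ through $S(P)$. In a smooth model we take the range of $\dot S$. In the nonparametric model of the source paper we take
$$\mathcal T(P)=\big\{\big(s\sqrt p,\ r^{-1/2}E_P[s|X]\sqrt{p_X}\big):\ s\in L^2(P),\ Ps=0\big\}.\tag{8}$$

We call $\alpha$ *Hellinger differentiable* at $P$ if, for a bounded linear map $\dot\alpha_P:\mathcal H\to\mathbb R^d$,
$$\alpha(Q)-\alpha(P)=\dot\alpha_P\big(S(Q)-S(P)\big)+o(\rho(P,Q))\qquad(Q\to P,\ Q\in\mathcal P).$$
The efficiency bound is $V(P)=\dot\alpha_P\Pi_{\mathcal T(P)}\dot\alpha_P^*$, where $\Pi$ denotes orthogonal projection.

**Definition 8 (thin set).** A set $E\subset\mathcal P$ is *$q$-thin* if there are a bounded linear map $B:\mathcal H\to\mathbb R^q$ and $c<1$ such that:

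1. $|B(S(Q)-S(P))|\le c\,\rho(P,Q)$ for all $P,Q\in E$.
2. For each $P\in E$, the space $\mathcal T(P)$ has a $q$-dimensional subspace on which $|Bx|\ge\|x\|$.

To see the geometry, let $\Pi$ project onto $(\ker B)^\perp$. Condition 2 implies that all $q$ singular values of $B$ are at least one. Every chord $x$ of $S(E)$ therefore satisfies $\|\Pi x\|\le|Bx|\le c\|x\|$, and hence
$$\|\Pi x\|\le c(1-c^2)^{-1/2}\|x-\Pi x\|.$$
So $S(E)$ lies on a Lipschitz graph of codimension $q$. Condition 2 also ensures that $q$ excluded directions are tangent to the model.

In a smooth model, the same argument applies near each $t_0\in E$ to $B\dot S(t_0)$, with the inner product $I(t_0)$ and a slightly larger $c<1$. Thus $E$ is covered by countably many $(k-q)$-dimensional Lipschitz graphs in $\mathbb R^k$.

**Lemma 9.** *Let $\hat\beta_n$ estimate any parameter $\beta:\mathcal P\to\mathbb R^q$, and let $c>0$. Consider the set of $P$ at which $\sqrt n(\hat\beta_n-\beta(P))$ has a limit law with covariance $\prec c^2\mathrm{Id}$. It is a countable union of sets on which $\beta$ is $c$-Lipschitz for $\rho$.*

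*Proof.* Write $\mathcal L_n(P)$ for the law of $\sqrt n(\hat\beta_n-\beta(P))$ under $P$. Fix a law $L$ with covariance $\preceq\sigma^2\mathrm{Id}$, where $\sigma<c$. Choose $\eta>0$ with $\sigma^2<c^2(1-\eta^2/4)$.

We claim that some $\epsilon=\epsilon(L)>0$ has the following property. If $0<\rho(P,Q)\le\epsilon$, and both $\mathcal L_n(P)$ and $\mathcal L_n(Q)$ are within $\epsilon$ of $L$ at $n=\lceil\eta^2/\rho(P,Q)^2\rceil$, then $|\beta(Q)-\beta(P)|\le c\rho(P,Q)$.

Otherwise there are counterexamples $(P_j,Q_j,n_j)$ with $\epsilon_j\to0$. Put $\Delta_j=\sqrt{n_j}(\beta(Q_j)-\beta(P_j))$, so that $|\Delta_j|\ge c\eta$. The Hellinger affinity is multiplicative over independent observations, which gives
$$\operatorname{aff}\big(P_j^{(n_j)},Q_j^{(n_j)}\big)\to e^{-\eta^2/8}.$$
Passing to the statistic $\sqrt{n_j}(\hat\beta_{n_j}-\beta(P_j))$ cannot decrease the affinity. Its two laws are $\mathcal L_{n_j}(P_j)$ and the translate of $\mathcal L_{n_j}(Q_j)$ by $\Delta_j$. By tightness, $(\Delta_j)$ must be bounded, and we may assume $\Delta_j\to\Delta$.

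Affinity is upper semicontinuous under weak convergence of laws. Hence the translate $L_\Delta$ satisfies
$$H^2:=\int\big(\sqrt{dL}-\sqrt{dL_\Delta}\big)^2\le2(1-e^{-\eta^2/8})\le\eta^2/4.$$
Let $f$ be the coordinate in direction $\Delta$, centered halfway between the two means. Cauchy–Schwarz gives
$$|\Delta|^2=(L_\Delta f-Lf)^2\le2H^2(Lf^2+L_\Delta f^2)\le\tfrac{\eta^2}4\big(4\sigma^2+|\Delta|^2\big).$$
Thus $|\Delta|<c\eta$, a contradiction. This proves the claim.

The space of laws is separable, so countably many of the open balls with center $L$ and radius $\epsilon(L)$ cover all the relevant limit laws. For each of these balls and each integer $N$, take the set of $P$ for which $\mathcal L_n(P)$ lies in the ball for all $n\ge N$. Split it into countably many sets of diameter at most $\min(\epsilon,\eta/\sqrt N)$. The claim applies to any two distinct points of one such set. $\square$

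**Theorem 10 (size of superefficiency).** *Let $\mathcal P$ be any dominated model, $\hat\alpha_n$ any estimator, and $q\ge1$. Consider the set of $P$ at which*

- *$\alpha$ is Hellinger differentiable,*
- *$\sqrt n(\hat\alpha_n-\alpha(P))$ has a limit law with finite covariance $\Sigma(P)$, and*
- *$V(P)-\Sigma(P)$ has at least $q$ positive eigenvalues.*

*This set is a countable union of $q$-thin sets. In a smooth $k$-dimensional model its Hausdorff dimension is at most $k-q$, and it is countable when $q=k$.*

*Proof.* Fix such a $P$. Choose a $q\times d$ matrix $A$ with $A(V-\Sigma)A^T\succ0$, normalized by $AVA^T=\mathrm{Id}$. After a slight enlargement and perturbation, $A$ is rational and, for some rational $c\in(0,1)$,
$$A\Sigma A^T\prec c^2\mathrm{Id},\qquad AVA^T\succ\mathrm{Id}.$$
The second inequality gives a $q$-dimensional subspace of $\mathcal T(P)$ on which $|A\dot\alpha_Px|>\|x\|$ for $x\neq0$.

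From a fixed countable dense set of operators, choose $B$ so close to $A\dot\alpha_P$ that condition 2 of Definition 8 holds at $P$ and $\|B-A\dot\alpha_P\|\le(1-c)/3$. Choose an integer $N$ such that the remainder in the expansion of $A\alpha$ at $P$ is at most $(1-c)\rho/3$ whenever $\rho\le1/N$.

Group the points by $(A,c,B,N)$. Split each group by Lemma 9 with $\beta=A\alpha$, and then into sets of diameter at most $1/N$. On each of the countably many resulting sets,
$$|B(S(Q)-S(P))|\le\big\{c+\tfrac23(1-c)\big\}\rho(P,Q).$$
The constant is below one. $\square$

The codimension is sharp. In Example 2, take $\alpha(t)=t$ and let $E_0$ have codimension $q$. Then $V-\Sigma$ is positive semidefinite of rank $q$ on all of $E_0$.

Theorem 10 also removes regularity from the classification (3).

**Corollary 11.** *If two estimators of the same real parameter attain $W$ and $W'$ on $\mathcal P$, then $W(P)-W'(P)\perp\mathcal T(P)$ outside a countable union of 1-thin sets. In particular, suppose that (8) holds and the supervised estimator attains $(J^{-1}u,0)$. Then every attainable influence functional satisfies (3) outside such a union.*

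*Proof.* Let $v=(v_1,v_2)$ range over a countable family of bounded pairs that is dense in $L^2(P)\times L^2(P_X)$ for every $P$. Rational simple functions on countable generating algebras provide such a family.

By (1), the parameter $\beta_v(P)=P(v_1+r^{-1/2}v_2)$ is Hellinger differentiable with gradient
$$W_v=\big((v_1-Pv_1)\sqrt p,\ (v_2-Pv_2)\sqrt{p_X}\big).$$
Estimate it by the corresponding labeled and unlabeled averages, minus the difference of the two given estimators. The limit variance is $\|W_v-(W-W')\|^2$, while the bound is $\|\Pi_{\mathcal T}W_v\|^2$. If $\Pi_{\mathcal T}(W-W')\ne0$, the former is smaller for some $v$. Apply Theorem 10 to each $v$.

Under (8), orthogonality means $P[(\phi_1+\phi_2/\sqrt r-J^{-1}u)s]=0$ for all mean-zero $s\in L^2(P)$. This is (3). $\square$

We next treat the whole limit law. The proof uses the characteristic-function argument for the convolution theorem (Bickel et al., 1993). It also uses the following consequence of the tube volume bound of Wongkew (1993). For $0<\delta<1$, a nonzero real polynomial of degree at most $m$ on $\mathbb R^k$ has at most $C(k,m)\delta^{1-k}$ zeros in the closed unit ball at mutual distances at least $\delta$.

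**Theorem 12 (convolution theorem outside codimension one).** *Let the model be smooth of dimension $k$, let $\alpha$ be $C^1$, and let $\hat\alpha_n$ be any estimator. Consider the set of $t$ at which $\sqrt n(\hat\alpha_n-\alpha(t))$ has a limit law that is not a convolution of $N(0,V(t))$ with a probability law. Its Hausdorff dimension is at most $k-1$.*

*Proof.* Write $\mathcal L_n(t)$ for the law of $\sqrt n(\hat\alpha_n-\alpha(t))$ under $P_t$. Fix $\gamma>0$ and an exceptional point $t_0$, with limit law $L$ and characteristic function $\hat L$. Put $A=\partial\alpha(t_0)$ and $I=I(t_0)$, so that $V=AI^{-1}A^T$.

*Step 1: a bound on the order of vanishing.* For a coupling $\mu$ of $U\sim L$ and $\zeta\sim N(0,I)$, and for $s\in\mathbb R^d$, define the entire function
$$G_{\mu,s}(h)=E_\mu\exp\big\{\mathrm is^T(U-Ah)+h^T\zeta-\tfrac12h^TIh\big\}-\hat L(s).$$
If it vanished identically for all $s$, the choice $h=-\mathrm iI^{-1}A^Ts$ would give
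$$\hat L(s)=e^{-s^TVs/2}\,E_\mu e^{\mathrm is^T(U-AI^{-1}\zeta)}.$$
This is the excluded convolution. So for every $\mu$, some $G_{\mu,s}$ has a nonzero Taylor coefficient at $0$.

The couplings form a weakly compact set. Each Taylor coefficient is continuous in $\mu$, because the Gaussian marginal is fixed. Hence there are an integer $m$, a number $\kappa>0$ and a finite set $\mathcal S$ with this property: for every $\mu$, some $G_{\mu,s}$ with $s\in\mathcal S$ has a coefficient of order at most $m$ and modulus at least $\kappa$.

Choose $\delta\in(0,1)$ so small that $M:=\lceil C(k,m)\delta^{1-k}\rceil\le\delta^{-(k-1+\gamma)}$.

*Step 2: few separated zeros.* We claim that, for some $b>0$, there is no $\mu$ for which the functions $G_{\mu,s}$, $s\in\mathcal S$, have $M+1$ common real zeros in $\{|h|\le b\}$ at mutual distances at least $\delta b$.

Otherwise take $b_j\to0$ with couplings $\mu_j$, and choose $s_j$ by Step 1. The Taylor polynomial of degree $m$ of $x\mapsto G_{\mu_j,s_j}(b_jx)$ has a coefficient of modulus at least $\kappa b_j^m$. The remainder is $O(b_j^{m+1})$ on the unit ball, since the $G_{\mu,s}$ with $s\in\mathcal S$ are uniformly bounded on complex compact sets.

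Divide by the largest modulus of a coefficient and pass to a subsequence. The limit is a nonzero polynomial of degree at most $m$ with $M+1$ real, $\delta$-separated zeros in the unit ball. Its real or imaginary part contradicts Wongkew's bound.

*Step 3: transfer to the model.* We claim that, for some $\epsilon>0$, there are no $a\in(0,\epsilon]$ and points $t,t^0,\dots,t^M$ such that

- $|t-t_0|\le\epsilon$,
- the $t^i$ lie within $a$ of $t$ and are $\delta a$-separated, and
- $\mathcal L_n(t)$ and all $\mathcal L_n(t^i)$ are within $\epsilon$ of $L$ at $n=\lceil b^2/a^2\rceil$.

Otherwise take such configurations with $\epsilon\to0$. Along a subsequence, $\sqrt n(t^i-t)\to h^i$, where the $h^i$ are $\delta b$-separated and $|h^i|\le b$. We may also assume that, under $P_t$, the joint law of $\sqrt n(\hat\alpha_n-\alpha(t))$ and the central sequence in (2) converges to a coupling $\mu$.

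Since $\alpha$ is $C^1$, we have $\sqrt n(\alpha(t^i)-\alpha(t))\to Ah^i$. By (2) and Le Cam's third lemma, the characteristic function of $\mathcal L_n(t^i)$ converges to $G_{\mu,s}(h^i)+\hat L(s)$. It also converges to $\hat L(s)$. Thus the $h^i$ are common zeros, contrary to Step 2.

*Step 4: covering.* For each integer $N$, put
$$D_N=\{t:\ |t-t_0|<\epsilon,\ \pi(\mathcal L_n(t),L)<\epsilon\text{ for all }n\ge N\}.$$
Let $t\in D_N$ and $a\le\min(\epsilon,b/\sqrt N)$. By Step 3, a maximal $\delta a$-separated subset of $D_N\cap\bar B(t,a)$ has at most $M$ points. So this set is covered by $M$ balls of radius $\delta a$ centered in $D_N$. Iteration gives
$$\dim D_N\le\log M/\log(1/\delta)\le k-1+\gamma.$$

The pairs formed by an exceptional point and its limit law lie in a separable metric space. Countably many of the neighborhoods $\{(t,L'):|t-t_0|<\epsilon,\ \pi(L',L)<\epsilon\}$ therefore cover them. The associated sets $D_N$ cover the exceptional set. Since $\gamma$ was arbitrary, the result follows. $\square$

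Example 2 with $\alpha(t)=t$ and a hypersurface $E_0$ shows that $k-1$ cannot be lowered.

When all limits are normal, a topological restriction appears as well. A set is *scattered* if each of its nonempty subsets has an isolated point. Scattered subsets of $\mathbb R$ are countable $G_\delta$ sets (Kuratowski, 1966). The rationals are countable but not scattered.

**Theorem 13 (variance functions).** *Let the model be smooth and let $\alpha$ be real and $C^1$.*

*(a) If $\sqrt n(\hat\alpha_n-\alpha(t))\Rightarrow N(0,\sigma^2(t))$ for every $t$, then $\{\sigma^2<V\}$ is nowhere dense.*

*(b) Let $k=1$ and $\alpha(t)=t$. A function $\sigma^2:\Theta\to[0,\infty)$ arises in this way from some, possibly randomized, estimator if and only if it is of Baire class one and $\{t:\sigma^2(t)<1/I(t)\}$ is scattered.*

*Proof.* Take the sets $F_K$ of (4). We first show, by the likelihood ratio argument of Bahadur (1960), that at every non-isolated point $t$ of $F_K$,
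$$\limsup_{F_K\ni t'\to t}\frac{|\alpha(t')-\alpha(t)|}{\rho(P_{t'},P_t)}\le\sigma(t).\tag{9}$$
Suppose that the ratio is at least $c>\sigma(t)$ along $t_j\to t$ in $F_K$. Fix $M>K/c$. Put $n_j=\lceil M^2/\rho(P_{t_j},P_t)^2\rceil$ and
$$A_j=\big\{\sqrt{n_j}\,|\hat\alpha_{n_j}-\alpha(t)|\ge cM-K\big\}.$$
For large $j$, this event has probability at least $3/4$ under $t_j$.

By (2) and Le Cam's third lemma, the log likelihood ratio of $t_j$ to $t$ converges under $t_j$ to $N(M^2/2,M^2)$. It is thus at most $M^2/2$ with probability tending to $1/2$. A change of measure gives
$$\tfrac14e^{-M^2/2}\le\limsup_jP_t^{(n_j)}(A_j)\le2e^{-(cM-K)^2/(2\sigma^2(t))},$$
where the right side is zero if $\sigma(t)=0$. This is false for large $M$, which proves (9).

At an interior point of $F_K$, the left side of (9) equals $\sqrt{V(t)}$. The union of these interiors is dense and open by Baire's theorem. This proves (a).

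For (b), put $E=\{\sigma^2<1/I\}$ and suppose that an estimator exists. Lemma 4 shows that $\sigma^2$ is of Baire class one. By (9), a point of $E$ is isolated in every $F_K$ containing it.

Let $D\subset E$ be nonempty, with closure $\bar D$ in $\Theta$. By Baire's theorem, some $F_K$ contains a nonempty relatively open subset of $\bar D$. This subset contains a point of $D$, which is then isolated in $D$. Hence $E$ is scattered.

Conversely, suppose that $\sigma^2$ is of Baire class one and $E$ is scattered. Then $E$ is both $F_\sigma$ and $G_\delta$, so its indicator is of Baire class one. Define
$$W(t)=1_{\{t\notin E\}}\,\dot S(t)/I(t).$$
Cover $\Theta$ by the singletons of $E$ and countably many closed subsets of $\Theta\setminus E$. Theorem 7 gives an estimator $\hat t_n$ that attains $W$. Its limit variance is $1_{\{t\notin E\}}/I(t)$.

The function $\tau(t)=\{\sigma^2(t)-1_{\{t\notin E\}}/I(t)\}^{1/2}$ is of Baire class one. Step 2 in the proof of Theorem 7 gives a consistent estimator $\hat\tau_n$ of it. With an independent $G\sim N(0,1)$, the estimator $\hat t_n+\hat\tau_nG/\sqrt n$ has the required limit at every $t$. $\square$

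## 6 Conclusion

In every dominated model, asymptotic linearity at all distributions implies regularity on countably many closed submodels. Under Assumption 1, and so in all smooth finite-dimensional models, this gives an exact criterion for attainability and an explicit estimating equation. Pointwise gains over the covariance bound are confined to thin sets, and for the parameter of a smooth one-dimensional model all normal variance functions are determined.

For models without a $\sqrt n$-consistent density estimator, Theorem 6 reduces the recovery problem to regular estimation on submodels, but it does not give a criterion in terms of $\alpha$ and $W$ alone. Differentiability cannot be enough there, since a parameter with a finite information bound may have no $\sqrt n$-consistent estimator (Ritov and Bickel, 1990).
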